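# An embedding theorem for finite-time moments of partially observed dynamical systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar observable of a flow, followed over a time window, induces a probability measure that keeps no record of the order in which its values were taken. We prove that these measures nevertheless determine the state. For a flow on a $D$-dimensional manifold and a typical observable, the first $2D+1$ moments give a topological embedding, provided that the equilibria are countable and the window is not a multiple of the period of a closed orbit. The number $2D+1$ cannot be lowered, and the result extends to fractal attractors. Unlike a delay embedding, this map is always singular: the Fisher information metric degenerates for every scalar observable. Away from equilibria, we show that the embedding still persists on an open and dense set of observables, and that the Hellinger distance is bounded below by a power of the distance between states. The best power is $3$ for $D=1$, is $5$ for $D=2$, and lies between $D^2/4$ and $D^2+D+1$ in general. A linear weight on the window removes the singularities. Finally, for flows without equilibria, the set of moment vectors determines the flow and the observable up to time reversal.

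## 1. Introduction

The state of a dynamical system is seldom measured in full. Feature extraction and forecasting therefore rest on the premise that features computed from a few observables distinguish the underlying states. For delay coordinates this premise is a theorem. Takens [2] and Aeyels [3] showed that $2D+1$ samples of a scalar observable generically determine the state of a $D$-dimensional system. Their results have been extended to fractal attractors [4] and to almost sure reconstruction from fewer samples [5, 6]. In all of this work, each sample is labelled by its time.

A second family of methods describes a window of the time series by statistics such as the distribution of its values [7, 8]. Das, Giannakis and Székely [1] developed this approach for deterministic flows. They attach to a state $x$ the distribution $p_x$ of an observable $f$ along the recent past of $x$. They compare these distributions in the Hellinger distance, and expand their moments in kernel eigenfunctions with a view to forecasting. Their embedding result [1, Theorem 3] assumes that $f$ is one-to-one, whereas their experiments use partial observations. They also point out that some dynamical information is discarded inside each window. This leaves open whether $p_x$ determines $x$, whether finitely many moments determine their own future, and whether the measures $p_x$ form a Riemannian statistical manifold.

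In this paper we answer these questions. The answers are not consequences of delay embedding theory. For a scalar observable, the distribution of finitely many equally spaced samples fails to separate states, however many samples are used. In continuous time, the map $x\mapsto p_x$ is never an immersion, so the usual argument for the stability of an embedding is unavailable. We show that the map is injective in spite of its singularities, and we determine their worst order up to a constant factor.

## 2. Contributions and outline of the paper

Theorem 1 in Sect. 3 is the embedding theorem for moments. Section 4 concerns geometry. Theorem 2, our main quantitative result, gives openness of the embedding property and Hölder bounds for the inverse. Theorem 3 shows that the singularities, the number of moments, and the quadratic growth of the exponent are all unavoidable. Theorem 4 obtains a smooth statistical manifold from a weighted window, and Theorem 5 recovers the flow from the set of moment vectors.

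Section 5 treats sampled data and compares our results with earlier work. All proofs are in Sect. 6. Examples follow in Sect. 7, and concluding remarks in Sect. 8.

| Notation | Description |
|---|---|
| $\hat X$, $X$ | Manifold of dimension $D$, and a compact subset |
| $\Psi_t$, $V$ | Flow and its vector field |
| $\lambda_x$, $p_x$ | Window measures on the state space and on the data space |
| $E_N$ | Vector of the first $N$ moments of $p_x$ |
| $d$, $d_H$, $g$ | State space distance, Hellinger distance, Fisher metric |
| $\Sigma$ | States at which $f$ agrees at the two ends of the window |

*Table 1: Main notation.*

## 3. Dynamics-dependent probability measures under partial observation

**Assumption 1.** $\hat X$ is a closed smooth Riemannian manifold of dimension $D\ge1$, with distance $d$. The flow $\Psi_t$ is generated by a $C^r$ vector field $V$, where $1\le r\le\infty$. The set $X\subset\hat X$ is compact, the window length $\tau>0$ is fixed, and $f\in C^r(\hat X;\mathbb R^q)$.

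Compact invariant sets in $\mathbb R^D$ are covered by cutting off the vector field and passing to the sphere.

A Borel set of observables is *shy* if some compactly supported probability measure gives measure zero to all of its translates. Subsets and countable unions of shy sets are shy, and their complements are called *prevalent* [14]. We say that a property holds for *typical* $f$ if the exceptional set is both shy and meagre.

### 3.1. Probability measures and their moments

Following [1], define
$$
\lambda_x=\frac1\tau\int_{-\tau}^0\delta_{\Psi_tx}\,dt,\qquad p_x=f_*\lambda_x,\qquad E_N(x)=\int\gamma_N\,dp_x. \tag{1}
$$
Here $\gamma_N(y)=(y,y^2,\dots,y^N)\in\mathbb R^{qN}$, with powers taken componentwise. Sliding the window gives, for every continuous $\phi$,
$$
\int\phi\,d(p_{\Psi_tx}-p_x)=\frac1\tau\int_0^t\big[\phi(f(\Psi_ux))-\phi(f(\Psi_{u-\tau}x))\big]\,du. \tag{2}
$$

### 3.2. Reconstruction of the state

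We write $\dim_H$ for Hausdorff dimension.

**Theorem 1.** *Let Assumption 1 hold. Suppose that $X$ contains at most countably many equilibria, and no other point with $\Psi_\tau x=x$.*

1. *If $qN>\dim_H(X\times X)$, then for typical $f$ the maps $E_N$ and $p$ are homeomorphisms of $X$ onto their images.*
2. *If $qN>\dim_HX$ and $\mu$ is a Borel probability measure on $X$, then for typical $f$, $\mu$-almost every $x$ is the only point of $X$ with moment vector $E_N(x)$.*

In particular, $2D+1$ moments of one scalar observable suffice.

**Remark.** The condition on closed orbits is necessary for part 1 when $X$ is invariant. Indeed, if $\Psi_\tau x=x$, then (2) shows that $p$ is constant on the orbit of $x$ for every $f$. Closed orbits of all other periods are allowed, however short.

**Remark (forecasting).** Suppose that $X$ is invariant and $E_N$ is injective on it. Then $E_N\circ\Psi_t\circ E_N^{-1}$ is a continuous flow on $E_N(X)$. The first $N$ moments thus obey a closed evolution, and every future moment is a continuous function of them. Moreover, composition with $p$ is unitary from $L^2(p_*\mu)$ onto $L^2(\mu)$. The orthonormal eigenfunction basis of [1] therefore pulls back to a basis of all of $L^2(\mu)$, and can represent the unobserved variables as well.

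## 4. Geometrical structure of the collection of probability measures

**Assumption 2.** The flow and the observable are $C^\infty$, and $q=1$. Densities are estimated with a fixed Gaussian probability density $k_\sigma$ of mean zero and variance $\sigma^2$.

With $\rho_x=k_\sigma*p_x$, the Hellinger distance and the Fisher information metric are
$$
d_H^2(x,x')=\int\big(\sqrt{\rho_x}-\sqrt{\rho_{x'}}\big)^2dy,\qquad g_x(v,v)=\int\frac{(\partial_v\rho_x)^2}{\rho_x}\,dy .
$$
By (2), the derivative of $\rho_x$ along the flow vanishes on
$$
\Sigma=\{x: f(x)=f(\Psi_{-\tau}x)\}.
$$

### 4.1. The Hellinger distance

Set
$$
m=\lceil D/2\rceil,\qquad L=1+2mD,\qquad L'=1+2m(2D-1),\qquad \ell=1+\lfloor (D+2)^2/4\rfloor .
$$
Then $L\le D^2+D+1$ and $L'\le D(2D+1)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $\Psi_\tau x\ne x$ for all $x\in X$. There is an open, dense and prevalent set $\mathcal U\subset C^\infty(\hat X)$ on which the following hold.*

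1. *There is $c>0$, locally uniform in $f$, such that for all $x,x'\in X$,*
$$
|E_{2D+1}(x)-E_{2D+1}(x')|\ge c\,d(x,x')^{L'},\qquad d_H(x,x')\ge c\,d(x,x')^{L}. \tag{3}
$$
2. *The form $g_x$ is positive definite for $x\in X\setminus\Sigma$. For $x\in X\cap\Sigma$, its null space is exactly $\mathbb RV(x)$.*

The next theorem gives the corresponding obstructions.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $X=\hat X$ and $\Psi_\tau\ne\mathrm{id}$.*

1. *For every $f$, the form $g$ is degenerate at every critical point of the moving mean $E_1$. In particular, no $E_N$ is an immersion.*
2. *For a nonempty open set of $f$, the map $E_{2D}$ is not injective.*
3. *For a nonempty open set of $f$, there are pairs $x_\epsilon\ne x'_\epsilon$ with $d(x_\epsilon,x'_\epsilon)\to0$ such that, for every $N$,*
$$
d_H(x_\epsilon,x'_\epsilon)+|E_N(x_\epsilon)-E_N(x'_\epsilon)|\le C_N\,d(x_\epsilon,x'_\epsilon)^{\ell}.
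$$

**Remark.** For $X=\hat X$ in Theorem 2, the best Hellinger exponent valid for typical $f$ lies between $\ell$ and $L$. These numbers both equal $3$ when $D=1$, and both equal $5$ when $D=2$. In every dimension $L<4\ell$.

### 4.2. Statistical manifolds

By Theorem 3, the measures (1) of a scalar observable never induce a Riemannian metric on all of $\hat X$. This can be remedied by giving more weight to recent observations.

**Theorem 4.** *Replace $dt/\tau$ in (1) by $w(t)\,dt$, where $w(t)=2(t+\tau)/\tau^2$. Then Theorem 1 holds without the condition on closed orbits.*

*Suppose also that Assumption 2 holds and $X$ has no equilibria. Then, for an open, dense and prevalent set of $f$, the map $E_{2D+1}$ is injective on $X$, its differential is injective at every point of $X$, and $g$ is positive definite on $X$. Moreover, $c\,d\le d_H\le C\,d$ on $X\times X$ for some $c,C>0$.*

### 4.3. Reconstruction of the flow

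We return to the uniform window. The reversed flow $\Psi_{-t}$, observed through $f\circ\Psi_{-\tau}$, gives the same measures $p_x$ as the original system. This is the only ambiguity left when the order of the windows is discarded as well.

**Theorem 5.** *Let Assumptions 1 and 2 hold. Suppose that $X=\hat X$ is connected and $\Psi_\tau$ has no fixed point, and let $N=2D+1$. A typical $f$ has the following property.*

*Let $\Psi'$ be any continuous flow on a compact metric space $X'$, with a continuous scalar observable $f'$. Suppose that its moment map $E'_N$, for the same $\tau$, is injective and satisfies $E'_N(X')=E_N(X)$. Then the homeomorphism $\kappa=E_N^{-1}\circ E'_N$ satisfies either*
$$
\kappa\circ\Psi'_t=\Psi_t\circ\kappa\ \text{ for all }t,\qquad f'=f\circ\kappa,
$$
*or*
$$
\kappa\circ\Psi'_t=\Psi_{-t}\circ\kappa\ \text{ for all }t,\qquad f'=f\circ\Psi_{-\tau}\circ\kappa .
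$$

## 5. Numerical approximations

The algorithms of [1] replace $p_x$ by the sampled measure
$$
\hat p_x=\frac1R\sum_{i=0}^{R-1}\delta_{f(\Psi_{-i\tau/R}x)} .
$$
Let $\hat d_H$ be the resulting Hellinger distance. Sampling destroys exact injectivity, but the states it confuses are close.

**Theorem 6.** *In the setting of Theorem 2, let $X$ be nonempty and invariant. Then $\hat p$ is not injective on $X$, for any $f$ and any $R$. If $f\in\mathcal U$, there is $C$, independent of $R$, such that*
$$
d(x,x')\le C\big(\hat d_H(x,x')+R^{-1}\big)^{1/L}\qquad\text{for all }x,x'\in X.
$$

**Strengths and limitations.** The flow and the window are fixed throughout, and neither ergodicity nor analyticity is needed. The theorems concern typical observables and do not certify a particular one. Equilibria are allowed in Theorem 1, but we prove no Hölder bound near them. For $D\ge3$ we determine the optimal Hellinger exponent only up to a factor of four.

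**Comparison with previous works.** The closest result is [1, Theorem 3], which assumes that $f$ already separates states. Talmon et al. [8] analyze the properties that a window statistic must have for latent variables to be recoverable, and propose to test these properties on data. Waksman [9] showed that a real-analytic function on an interval is determined by its distribution up to trivial changes of variable, under nondegeneracy conditions. That result uses the entire distribution, and it excludes signals with equal endpoint values, which correspond to $\Sigma$.

Several other results use averages or measures but retain the time order. The filtered embedding theorem of [4] applies linear filters to an ordered delay vector. The statistical Takens theorem of [10] uses infinite-time averages of functions of delay vectors to compare invariant measures. The papers [12, 13] push measures forward by delay maps, and [13] identifies a system up to conjugacy from the result. Wieck-Sosa and Shalizi [11] identify $p$ parameters by $2p+1$ random features, assuming in the stationary case that the parameters determine the distribution. Here the injectivity of $x\mapsto p_x$ is part of the conclusion, and the features are the fixed monomials.

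Among our tools, Lemma 7 is a form of the transversality argument in [4, 14], and the use of Fubini's theorem in Theorem 1(2) follows [5]. Obtaining Łojasiewicz inequalities by excluding semialgebraic sets of jets is a classical method of singularity theory [16]. The minimization step in Lemma 11 is a standard use of Ekeland's principle [17].

## 6. Proofs of theorems

### 6.1. Preliminary lemmas

We use the following facts [15, Chapter 2]. A semialgebraic set is a finite union of smooth submanifolds. Its closure and its projections are semialgebraic, of no larger dimension. If $Z$ is nonempty and semialgebraic, then
$$
\dim(\overline Z\setminus Z)<\dim Z. \tag{4}
$$
For $1\le k\le n$, the non-injective $n\times k$ matrices have codimension $n-k+1$.

**Lemma 7.** *Let $\mathcal F=C^r(\hat X;\mathbb R^q)$ and let $Q$ be a manifold. Let $\Phi:\mathcal F\times Q\to\mathbb R^n$ be continuous, with continuous directional derivatives in $f$, and $C^1$ on $(f+H)\times Q$ for every $f$ and every finite-dimensional subspace $H$. Let $A\subset Q$ be $\sigma$-compact, and let $B\subset\mathbb R^n$ be semialgebraic of codimension greater than $\dim_HA$. Then, for typical $f$, we have $\Phi(f,\xi)\notin B$ at every $\xi\in A$ where $\partial_f\Phi(f,\xi)$ is onto.*

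*Proof.* Decomposing $A$ and the strata of $B$ into countably many pieces, we may assume that both are compact and $\dim_H(B\times A)<n$.

The set on which $\partial_f\Phi$ is onto is open. Since $\mathcal F$ is separable, it is covered by countably many sets $\mathcal F_0\times Q_0$ with the following properties: $\mathcal F_0$ is closed, $Q_0$ is compact, and $\partial_f\Phi$ is bijective on one $n$-dimensional subspace $H$ throughout $\mathcal F_0\times Q_0$. For each such piece, the set
$$
\mathcal N=\{f\in\mathcal F_0:\Phi(f,A\cap Q_0)\cap B\ne\emptyset\}
$$
is closed.

Fix any $f\in\mathcal F$. The map $(h,\xi)\mapsto(\Phi(f+h,\xi),\xi)$ on $H\times Q$ is a local $C^1$ diffeomorphism wherever $(f+h,\xi)\in\mathcal F_0\times Q_0$. Such points that are mapped into $B\times A$ form a set of Hausdorff dimension less than $n$. Its projection $\{h\in H:f+h\in\mathcal N\}$ is therefore Lebesgue null. Hence $\mathcal N$ is shy and nowhere dense. ∎

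An *arc* will mean a segment of positive duration of an orbit that is not an equilibrium. Call $f$ *admissible* if none of its components is constant on any arc.

**Lemma 8.** *A typical $f$ is admissible.*

*Proof.* Fix a component $f_j$ and a rational $\epsilon>0$. Apply Lemma 7 with $A=\hat X$, $B=\{0\}$ and
$$
\Phi(f,x)=\big(f_j(\Psi_{i\epsilon}x)-f_j(x)\big)_{i=1}^{D+1}.
$$
The derivative in $f$ is onto whenever the $D+2$ points involved are distinct. An arc on which $f_j$ is constant would give a zero with distinct points for every small $\epsilon$. ∎

**Lemma 9.** *Let $\pi,\pi'$ be probability measures on a compact interval $I$, and let $d_H(\pi,\pi')$ be the Hellinger distance between $\rho=k_\sigma*\pi$ and $\rho'=k_\sigma*\pi'$. For every polynomial $\phi$ and every $j\ge0$,*
$$
\Big|\int\phi\,d(\pi-\pi')\Big|\le C\,d_H(\pi,\pi'),\qquad d_H(\pi,\pi')\le C_j\sup_{\|\psi\|_{C^j(I)}\le1}\Big|\int\psi\,d(\pi-\pi')\Big|.
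$$
*The constant $C$ is uniform over polynomials of bounded degree and bounded coefficients. Under Assumption 2 we also have $|dE_N(v)|^2\le C_N\,g_x(v,v)$.*

*Proof.* Convolution with $k_\sigma$ is a bijection on the polynomials of degree at most $n$. Writing $\phi=k_\sigma*\tilde\phi$, we get
$$
\int\phi\,d(\pi-\pi')=\int\tilde\phi\,(\sqrt\rho+\sqrt{\rho'})(\sqrt\rho-\sqrt{\rho'})\,dy .
$$
The Cauchy–Schwarz inequality gives the first bound. Applied to $\int\tilde\phi\,\partial_v\rho_x\,dy$, it gives the last one.

For the second bound, use $d_H^2\le\int(\rho-\rho')^2/\rho$ together with
$$
\|k_\sigma(y-\cdot)\|_{C^j(I)}\le Ce^{-y^2/2\sigma^2+C|y|},\qquad \rho(y)\ge ce^{-y^2/2\sigma^2-C|y|}. \qquad∎
$$

### 6.2. Proof of Theorem 1

Let $x\ne x'$ be points of $X$, not both equilibria. We claim that the support of $\lambda_x-\lambda_{x'}$ contains an arc.

If the points lie on different orbits, their windows are disjoint and the claim is clear. Otherwise, identify their common orbit, by time, with $\mathbb R$ or a circle. The density of $\lambda_x$ is a step function. It jumps up at $\Psi_{-\tau}x$ and down at $x$, and these two points are distinct. Thus $x$ is its only downward jump. The densities of $\lambda_x$ and $\lambda_{x'}$ therefore differ on an interval, which proves the claim.

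Let $\Phi(f,x,x')=E_N(x)-E_N(x')$. If $\partial_f\Phi$ is not onto, there are a component $f_j$ and a nonzero polynomial $P$ of degree less than $N$ such that
$$
\int P(f_j)\,h\;d(\lambda_x-\lambda_{x'})=0\qquad\text{for all }h\in C^r(\hat X).
$$
Then $P(f_j)$ vanishes on an arc, so $f_j$ is constant there. Hence, for admissible $f$, the derivative is onto at every pair under consideration.

A typical $f$ also separates the countably many equilibria, at which $E_1=f$. Lemmas 7 and 8, with $A=X\times X$ and $B=\{0\}$, now show that $E_N$ is typically injective. Then $p$ is injective as well. Both maps are continuous, the second in the weak topology, and part 1 follows by compactness.

For part 2, take a piece $(\mathcal F_0,Q_0,H)$ from the proof of Lemma 7. For $f\in\mathcal F_0$, consider the compact set
$$
X_f=\{x\in X:\ \Phi(f,x,x')=0\text{ for some }x'\in X\text{ with }(x,x')\in Q_0\}.
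$$
The same proof, with $A=\{x\}\times X$, shows that $\{h\in H:f+h\in\mathcal F_0,\ x\in X_{f+h}\}$ is null for every $f$ and $x$. By Fubini's theorem, $\{f\in\mathcal F_0:\mu(X_f)\ge1/i\}$ is shy for each $i\ge1$. This set is closed, since $f\mapsto\mu(X_f)$ is upper semicontinuous, and so it is also nowhere dense. Taking the union over $i$ and over the pieces completes the proof. ∎

### 6.3. Proof of Theorem 2

A *box* is a chart $O$ with coordinates $(t,z)\in\mathbb R\times\mathbb R^{D-1}$ in which $V=\partial_t$, and whose closure is disjoint from that of $\Psi_{-\tau}O$. Every point not fixed by $\Psi_\tau$ lies in a box.

We first show that the moments can be varied freely in directions transverse to the flow. The perturbation is chosen so that complete passages through the box contribute nothing. This takes care of windows that return to the box many times.

**Lemma 10.** *Let $x=(0,0)$ lie in a box $O$. Suppose that, near $x$, the function $f$ is constant on no arc of the line $z=0$. Let $G$ be a smooth germ from $(\mathbb R^{D-1},0)$ to $(\mathbb R^n,0)$. Then there are smooth functions $h$ and $U$, supported in any prescribed neighborhood of $x$ in $O$ and vanishing on $z=0$, such that*
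$$
\gamma_n'(f)\,h=\tau\,\partial_tU,\qquad h=0\ \text{ and }\ U(t,z)=G(z)\ \text{ near }x .
$$
*On $O$, the first variation of $E_n$ in the direction $h$ equals $U$.*

*Proof.* For small $\delta>0$, take nonzero bump functions $\chi_-,\chi_+\ge0$ supported in $(-\delta,0)$ and $(0,\delta)$, respectively. Define
$$
\Gamma_\pm(z)=\int\chi_\pm(t)\,\gamma_n'(f(t,z))\,\gamma_n'(f(t,z))^{T}dt .
$$
These matrices are positive definite at $z=0$, because $f$ takes infinitely many values on each arc. Cut off $G$ inside a small neighborhood of $0$ on which they are invertible, and put
$$
h=\tau\,\gamma_n'(f)^T\big(\chi_-\Gamma_-^{-1}-\chi_+\Gamma_+^{-1}\big)G,\qquad U(t,z)=\frac1\tau\int_{-\delta}^t(\gamma_n'(f)h)(u,z)\,du .
$$
The two bumps contribute $G(z)$ and $-G(z)$ to $U$, so the stated properties hold. The first variation of $E_n$ is $U-U\circ\Psi_{-\tau}$, and the second term vanishes on $O$. ∎

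**A polynomial model.** Put $N_0=2L+2D$. Let $\mathcal J$ be the Euclidean space of triples $J=(a,b,e)$ of polynomials of degree at most $L'$, where $a$ and $b$ are real polynomials in $(t,z)$, and $e$ is an $\mathbb R^{N_0}$-valued polynomial in $z$ with $e(0)=0$. Write $e_n$ for the first $n$ components of $e$. For $\xi=(t,z)$, set
$$
F_n(J,\xi)=e_n(z)+\frac1\tau\int_0^t\big[\gamma_n(a(u,z))-\gamma_n(b(u,z))\big]\,du .
$$
This is a polynomial in $(J,\xi)$.

For $x$ in a box, let $J_f(x)\in\mathcal J$ consist of the Taylor polynomials at $0$ of
$$
f(x+\xi),\qquad f(\Psi_{-\tau}(x+\xi)),\qquad E_{N_0}(x+(0,z))-E_{N_0}(x).
$$
By (2), locally uniformly in $(f,x)$,
$$
E_n(x+\xi)-E_n(x)=F_n(J_f(x),\xi)+O(|\xi|^{L'+1}). \tag{5}
$$

For admissible $f$, the derivative of $f\mapsto J_f(x)$ is onto. Indeed, $(a,b)$ is a surjective linear function of $f$, and Lemma 10 varies $e$ arbitrarily while leaving $(a,b)$ fixed. Lemmas 7 and 8 therefore give the following principle.

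> **(T)** Let $A$ be a $\sigma$-compact subset of a box, and let $B\subset\mathcal J$ be semialgebraic of codimension greater than $\dim_HA$. Then $J_f(A)\cap B=\emptyset$ for typical $f$.

Let $\mathcal O\subset\mathcal J$ be the open set on which at least one of the numbers $\partial_t^ia(0)$, $\partial_t^ib(0)$, $1\le i\le m$, is nonzero.

**Lemma 11.** *Let $(S,n)$ be either $(\mathbb R^D,2D)$ or $(\mathbb R\times\{0\},D+1)$, and put $K=1+2m(n-1)$. There is a closed semialgebraic set $B_S\subset\mathcal J$, of codimension at least $D+1$, with the following property. For each $J_0\in\mathcal O\setminus B_S$ there is $c>0$ such that*
$$
|F_n(J,\xi)|\ge c\,|\xi|^K\qquad\text{for all }(J,\xi)\in\mathcal J\times S\text{ near }(J_0,0).
$$

*Proof. Step 1: a lower bound for the derivative in $J$.* Let $J_0\in\mathcal O$. We show that, near $(J_0,0)$,
$$
|\nabla_J(\omega\cdot F_n)(J,\xi)|\ge c_0|\xi|^K\qquad\text{for every unit vector }\omega\in\mathbb R^n. \tag{6}
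$$
Let $\xi\neq0$. If $|z|\ge|t|$, vary $e_n$ by the linear map $z'\mapsto\omega\,\langle z',z\rangle/|z|$. The derivative of $\omega\cdot F_n$ in this direction is $|z|\ge|\xi|/2$, which suffices.

Now let $|t|>|z|$. By symmetry, we may assume that $\partial_t^ia(0)\ne0$ at $J_0$ for some $1\le i\le m$. Put
$$
P=\omega\cdot\gamma_n',\qquad \psi(u)=P(a(u,z)),\qquad k=m(n-1),
$$
and let $h(u)$ be the Taylor polynomial of $\psi$ at $0$ of degree $k$.

The polynomial $P$ is nonzero and has degree at most $n-1$. At $(J,z)=(J_0,0)$, the function $\psi$ therefore vanishes at $0$ to order at most $k$, so $h\ne0$. By compactness of the sphere of vectors $\omega$, the coefficient norm of $h$ is bounded above and away from zero for $(J,z)$ near $(J_0,0)$. Rescaling and the equivalence of norms on polynomials give, on the interval with endpoints $0$ and $t$,
$$
\|h\|_{L^2}\ge c|t|^{k+1/2},\qquad \|\psi-h\|_{L^2}\le C|t|^{k+3/2}.
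$$
Vary $a$ by $h$, which is allowed since $k\le L'$. For small $t$, the derivative of $\omega\cdot F_n$ in this direction has modulus
$$
\frac1\tau\Big|\int_0^t\psi h\,du\Big|\ge\frac1\tau\|h\|_{L^2}\big(\|h\|_{L^2}-\|\psi-h\|_{L^2}\big)\ge c'|t|^{2k+1}.
$$
Since $K=2k+1$, this proves (6).

*Step 2: the exceptional set.* Define
$$
Z=\{(J,\xi)\in\mathcal J\times(S\setminus\{0\}):\ F_n(J,\xi)=0,\ \partial_JF_n(J,\xi)\text{ is onto}\},
$$
and let $B_S=\{J:(J,0)\in\overline Z\}$. If $Z$ is nonempty, it is a semialgebraic manifold of dimension $\dim\mathcal J+\dim S-n=\dim\mathcal J-D$. Since $B_S\times\{0\}\subset\overline Z\setminus Z$, the inequality (4) shows that $B_S$ has codimension at least $D+1$.

*Step 3: approximate zeros lie near exact zeros.* Suppose that the conclusion fails at $J_0\in\mathcal O$. Then there are $J_\nu\to J_0$ and nonzero $\xi_\nu\to0$ in $S$ with $|F_n(J_\nu,\xi_\nu)|=o(s_\nu)$, where $s_\nu=c_0|\xi_\nu|^K$. Let $J'_\nu$ minimize
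$$
|F_n(J,\xi_\nu)|+\tfrac12s_\nu|J-J_\nu|
$$
over a closed ball about $J_0$ on which (6) holds. Comparison with $J_\nu$ gives
$$
|J'_\nu-J_\nu|\le2|F_n(J_\nu,\xi_\nu)|/s_\nu\to0,
$$
so $J'_\nu$ is eventually an interior point.

If $F_n(J'_\nu,\xi_\nu)\ne0$, then by (6) the first term has a gradient of norm at least $s_\nu$. Moving against this gradient decreases the sum, which is impossible. Thus $(J'_\nu,\xi_\nu)\in Z$ for large $\nu$, and $J_0\in B_S$. ∎

**The set $\mathcal U$.** We exclude three further closed semialgebraic subsets of $\mathcal J$.

- Let $B_1=\{a(0)=b(0)\}\setminus\mathcal O$. Its codimension is $2m+1\ge D+1$.

- Let $\gamma[u,v]=(\gamma_{2D}(u)-\gamma_{2D}(v))/(u-v)$. This is a polynomial vector whose first entry is $1$. Let $B_2$ be the set where the $2D\times D$ matrix $\big(\gamma[a(0),b(0)],\,de_{2D}(0)\big)$ is not injective. Modulo the first column, this is a rank condition on a $(2D-1)\times(D-1)$ matrix, so the codimension is $D+1$.

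- Let $\phi_J$ be the vector of polynomials $y^i(y-a(0))^L(y-b(0))^L$, $0\le i<2D$. Write $\phi_J=\phi_J(0)+\Pi_J\gamma_{N_0}$. No nontrivial combination of these polynomials is constant, so the matrix $\Pi_J$ has rank $2D$. Let $B_3$ be the set where $\Pi_J\,de(0)$ is not injective. Its codimension is $D+2$.

For $D=1$, the sets $B_2$ and $B_3$ are empty. Let $B$ be the union of $B_1,B_2,B_3$ and the two sets $B_S$.

Write $X$ as a finite union of compact sets $X_i$, each contained in a box. Let $\mathcal U$ consist of those $f$ for which $E_{2D+1}$ is injective on $X$ and every $J_f(X_i)$ misses $B$. By Theorem 1 and (T), a typical $f$ belongs to $\mathcal U$.

**Local estimates.** Fix $f_0\in\mathcal U$ and $x_0\in X_i$, and put $J_0=J_{f_0}(x_0)$. Consider $f$ near $f_0$, and points $x$ and $x'=x+(t,z)$ near $x_0$. In terms of $J_f(x)$,
$$
dE_{2D}(x)=\Big(\frac{a(0)-b(0)}{\tau}\,\gamma[a(0),b(0)],\ de_{2D}(0)\Big). \tag{7}
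$$

Suppose first that $a(0)\ne b(0)$ at $J_0$. Since $J_0\notin B_2$, the matrix (7) is injective at $(f_0,x_0)$. Hence $|E_{2D}(x')-E_{2D}(x)|\ge c|x'-x|$. Together with Lemma 9, this gives both inequalities (3) locally.

Suppose instead that $a(0)=b(0)$ at $J_0$. Then $J_0\in\mathcal O$, because $J_0\notin B_1$. Put $\bar x=x+(t,0)$. Lemma 11 and (5) give
$$
|E_{2D}(x')-E_{2D}(x)|\ge c|x'-x|^{L'},\qquad |E_{D+1}(\bar x)-E_{D+1}(x)|\ge c|t|^L .
$$
The first estimate is the local form of the first inequality in (3). The second, with Lemma 9, implies
$$
C\,d_H(x,x')\ge c|t|^L-C|z|. \tag{8}
$$

To control $z$, test against $\phi_J$ with $J=J_f(x)$. It vanishes to order at least $L$ at $f(x)$ and at $f(\Psi_{-\tau}x)$, so (2) gives
$$
\Big|\int\phi_J\,d(p_{\bar x}-p_x)\Big|\le C|t|^{L+1}.
$$
On the other hand, $J_0\notin B_3$ implies
$$
\Big|\int\phi_J\,d(p_{x'}-p_{\bar x})\Big|=\big|\Pi_J\big(E_{N_0}(x')-E_{N_0}(\bar x)\big)\big|\ge c|z|.
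$$
By Lemma 9,
$$
C\,d_H(x,x')\ge c|z|-C|t|^{L+1}. \tag{9}
$$
Adding a small fixed multiple of (8) to (9) yields $d_H(x,x')\ge c(|z|+|t|^L)$ for small $t$. This gives the second inequality in (3) locally.

**Completion of the proof.** By compactness, there is $\delta>0$ such that (3) holds for all $f$ near $f_0$ and all $x,x'\in X$ with $d(x,x')<\delta$. On the remaining pairs, $|E_{2D+1}(x)-E_{2D+1}(x')|$ has a positive lower bound for $f_0$, and hence for nearby $f$. Lemma 9 gives the same for $d_H$. Thus (3) holds uniformly near $f_0$. Since $B$ is closed, this also shows that $\mathcal U$ is open.

Finally, (7) and the exclusion of $B_2$ show that $\ker dE_{2D}(x)$ is zero on $X\setminus\Sigma$ and equals $\mathbb RV(x)$ on $X\cap\Sigma$. By Lemma 9, this kernel contains the null space of $g_x$. By (2), $V(x)$ is a null vector of $g_x$ on $\Sigma$. This proves part 2. ∎

### 6.4. Proof of Theorem 3

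**Part 1.** Suppose that $dE_1(x)=0$. If $V(x)\ne0$, then (2) with $\phi(y)=y$ gives $x\in\Sigma$, so $g_x(V,V)=0$. If $V(x)=0$, the differential of $\int\phi\,dp$ at $x$ is $\phi'(f(x))\,dE_1(x)=0$ for every smooth $\phi$, so $g_x=0$. Critical points exist by compactness, and Lemma 9 gives the statement about $E_N$.

For the other two parts, fix a box. We now write $a=f$ and $b=f\circ\Psi_{-\tau}$ for the functions themselves. They can be prescribed independently on compact subsets of the box.

**Part 2.** Let $n=2D$, and take $x=(0,0)$ and $x'=(\epsilon,0)$ for a small fixed $\epsilon>0$. Choose a nonzero bump function $\chi\ge0$ supported in $(0,\epsilon)$, and prescribe
$$
a(t,0)=(1+\eta)t+\chi(t)P(t),\qquad b(t,0)=\epsilon-t,
$$
where $P$ is a polynomial of degree less than $n$. The equation
$$
\int_0^\epsilon\gamma_n(a(t,0))\,dt=\int_0^\epsilon\gamma_n(b(t,0))\,dt
$$
holds at $\eta=0$, $P=0$. Its derivative in $P$ there is the invertible map $P\mapsto\int\gamma_n'\chi P\,dt$. It therefore has a solution for some small $\eta>0$. For this solution $E_n(x)=E_n(x')$, by (2), and the vectors
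$$
\tau\,\partial_tE_n(x)=-\gamma_n(\epsilon),\qquad \tau\,\partial_tE_n(x')=\gamma_n((1+\eta)\epsilon)
$$
are linearly independent.

The orbit segment $\Psi_{[-\tau,\epsilon]}x$ passes through $x$ and $x'$ finitely many times. Sufficiently small neighborhoods of these points therefore meet it only in the line $z=0$. Apply Lemma 10 in two disjoint neighborhoods of this kind, with linear germs $G$ and $G'$, and let $h$ be the sum of the two perturbations.

The function $h$ vanishes on the segment, and $\gamma_n(f+h)-\gamma_n(f)-\gamma_n'(f)h$ is divisible by $h^2$. Replacing $f$ by $f+h$ thus preserves $E_n$ and $\partial_tE_n$ at both points, and adds exactly $G$ and $G'$ to $\partial_zE_n$. Choose $G,G'$ so that the square matrix $\big(dE_n(x),-dE_n(x')\big)$ is invertible. The double point is then nondegenerate, and it persists under all small perturbations of the observable.

**Part 3.** Put $k=\max(1,\lfloor D/2\rfloor)$ and $j=D+1-k$. Then $\ell=1+j(k+1)$, and either $j>k$ or $j=k=1$. Let $\Delta=a-b$, and define a map into $\mathbb R^D$ by
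$$
T_f=\Big(\big(\partial_t^ia/i!\big)_{1\le i<k}\,;\ \big(\partial_t^i\Delta/i!\big)_{0\le i<j}\Big).
$$
Consider the model
$$
a=t^k+\sum_{i=1}^{k-1}z_it^i,\qquad \Delta=t^j+\sum_{i=0}^{j-2}z_{k+i}t^i .
$$
Its map $T_f$ has a nondegenerate zero at the origin. For every nearby $f$, the map $T_f$ therefore has a nondegenerate zero $x_0$ at which $\alpha=\partial_t^ka(x_0)/k!\ne0$.

Fix such an $f$. For $\theta\in\mathbb R^j$ and small $\epsilon$, set
$$
x=T_f^{-1}\big(0\,;\,(\epsilon^{j-i}\theta_i)_{0\le i<j}\big).
$$
Taylor's formula gives, for $0\le u\le1$,
$$
a(\Psi_{\epsilon u}x)=a(x)+\epsilon^kA(u),\qquad \Delta(\Psi_{\epsilon u}x)=\epsilon^jW(u),
$$
where $A$ and $W$ are smooth in $(u,\epsilon,\theta)$. At $\epsilon=0$, we have $A=\alpha u^k$ and $W=\beta u^j+\sum_{i<j}\theta_iu^i$ for a constant $\beta$.

Consider the $j$ equations
$$
\int_0^1\frac{A^n-(A-\epsilon^{j-k}W)^n}{\epsilon^{j-k}}\,du=0,\qquad n=1,\dots,j. \tag{10}
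$$
They extend smoothly to $\epsilon=0$, where they become $n\alpha^{n-1}\int_0^1u^{k(n-1)}W\,du=0$. This is also true when $j=k=1$. The limiting system is affine in $\theta$. Up to nonzero row factors, its matrix is the invertible Cauchy matrix $\big(1/(k(n-1)+i+1)\big)_{n,i}$. The implicit function theorem gives a bounded solution $\theta(\epsilon)$ of (10).

Let $x_\epsilon$ be the corresponding point, and let $x'_\epsilon=\Psi_\epsilon x_\epsilon$. By (2) and (10), the measure $p_{x'_\epsilon}-p_{x_\epsilon}$ annihilates all polynomials of degree at most $j$.

On the arc from $x_\epsilon$ to $x'_\epsilon$, both $a$ and $b$ lie within $C\epsilon^k$ of $a(x_\epsilon)$, and $|a-b|\le C\epsilon^j$. Subtract from a smooth function $\phi$ its Taylor polynomial of degree $j$ at $a(x_\epsilon)$. In this range the derivative of the remainder is at most $C\|\phi\|_{C^{j+1}}\epsilon^{kj}$. Hence (2) gives
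$$
\Big|\int\phi\,d(p_{x'_\epsilon}-p_{x_\epsilon})\Big|\le C\|\phi\|_{C^{j+1}}\;\epsilon\cdot\epsilon^{kj}\cdot\epsilon^j=C\|\phi\|_{C^{j+1}}\,\epsilon^\ell .
$$
Since $d(x_\epsilon,x'_\epsilon)$ is comparable to $\epsilon$, Lemma 9 completes the proof. ∎

### 6.5. Proof of Theorem 4

Extend $w$ by zero outside $[-\tau,0]$, so that its only discontinuity is at $0$. On any orbit that is not an equilibrium, the density of the weighted measure $\lambda_x$ then has exactly one jump, located at $x$. The proof of Theorem 1 applies with no condition on periods.

Now let $N=2D+1$, and suppose that $X$ has no equilibria. For a unit tangent vector $v$ at $x\in X$, define the distribution
$$
\Lambda_v(\psi)=\int w(t)\,d\psi(d\Psi_tv)\,dt .
$$
Then $dE_N(v)=\Lambda_v(\gamma_N(f))$. If the derivative of this vector in $f$ is not onto, then $P(f)\Lambda_v=0$ for a nonzero polynomial $P$, and so $P(f)$ vanishes on the support of $\Lambda_v$. We show that this support contains an arc.

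If $v$ is parallel to $V(x)$, integration by parts shows that $\Lambda_v$ is a nonzero multiple of
$$
w(0)\,\delta_x-\frac2{\tau^2}\int_{-\tau}^0\delta_{\Psi_tx}\,dt .
$$
Its support is the whole window.

Otherwise, take a small flow chart centered at $x$ that meets the window only in $z=0$, with $dz_1(v)\ne0$. If a test function $\psi$ supported in the chart equals $\chi(t)z_1$ near $z=0$, then
$$
\Lambda_v(\psi)=\int\chi(t)W(t)\,dt,\qquad W(t)=\sum_{s:\,\Psi_sx=x}w(t+s)\,dz_1(d\Psi_{t+s}v).
$$
The sum has finitely many nonzero terms. The term $s=0$ has a nonzero jump at $t=0$, and the others are continuous there. Hence $W$ has a constant nonzero sign on an interval, and the corresponding arc lies in the support.

The derivative is therefore onto for admissible $f$. The unit tangent vectors over $X$ form a set of dimension at most $2D-1$. By Lemmas 7 and 8, $dE_N$ is typically injective at all points of $X$.

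A smooth map that is injective on a compact set, and has injective differential there, satisfies a lower Lipschitz bound that persists under small $C^1$ perturbations. This gives openness. The statements about $g$ and $d_H$ follow from Lemma 9, whose proof does not depend on the weight. ∎

### 6.6. Proof of Theorem 5

Write $E=E_N$ and $\gamma=\gamma_N$. Call $\gamma(u)-\gamma(v)$, for $u\ne v$, a *chord*. Since $N\ge3$, any four distinct points on $\gamma$ are affinely independent. Parallel chords therefore have the same pair of endpoints.

Fix a countable dense set $A\subset X$. A typical $f$ lies in $\mathcal U$ and has two further properties.

**(a)** Every orbit meets $\Sigma$ at isolated times.

This follows from (T), since the equations $\partial_t^i(a-b)(0)=0$, $0\le i\le D$, define a set of codimension $D+1$ in $\mathcal J$.

**(b)** For $x\in A\setminus\Sigma$, the only chords in the range of $dE(x)$ are $\pm\tau\,dE(V(x))$.

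To see this, fix any other chord. Together with $\gamma(a(0))-\gamma(b(0))$, it spans a plane. If it lies in the range of $dE(x)$, then $de_N(0)$ is not injective modulo that plane. This is impossible for $D=1$. For $D\ge2$, it is a rank condition on a $(2D-1)\times(D-1)$ matrix, of codimension $D+1\ge3$. Chords depend on two parameters, so the offending jets form a semialgebraic set of positive codimension. Since $\dim_HA=0$, (T) applies.

Now identify $X'$ with $X$ through $\kappa$, so that $E'_N=E$. By (2), the curve $t\mapsto E(\Psi'_tx)$ is $C^1$, with velocity at $t=0$ equal to
$$
W(x)=\frac1\tau\big[\gamma(f'(x))-\gamma(f'(\Psi'_{-\tau}x))\big].
$$
Off $\Sigma$, the map $E$ has smooth local left inverses, by (7). The orbits of $\Psi'$ are therefore $C^1$ there, and $W(x)$ lies in the range of $dE(x)$. By (b) and continuity,
$$
W=\varepsilon\,dE(V)\quad\text{on }X\setminus\Sigma, \tag{11}
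$$
where $\varepsilon$ is locally constant with values in $\{0,1,-1\}$. Thus $\Psi'$ follows the vector field $\varepsilon V$ off $\Sigma$.

If $\varepsilon(x)=0$, then $x$ is an equilibrium of $\Psi'$, and its window distribution has variance zero. But $p_x$ has positive variance because $x\notin\Sigma$, and the two distributions have the same first two moments. Hence $\varepsilon=\pm1$.

Let $x\in\Sigma$. By (a), choose $\delta>0$ such that $\Psi_tx\notin\Sigma$ for $0<|t|\le\delta$ and $\Psi_\delta x\ne\Psi_{-\delta}x$. Suppose that $\varepsilon$ had opposite signs on the two half-arcs. By continuity, one of the maps $\Psi'_{\pm\delta}$ would then send both $\Psi_\delta x$ and $\Psi_{-\delta}x$ to $x$. This contradicts its injectivity.

Thus $\varepsilon$ is constant along each orbit of $\Psi$. Every orbit meets the open set $X\setminus\Sigma$, so $\varepsilon$ extends to a locally constant function on $X$. It is constant, since $X$ is connected. Continuity across the isolated crossings of $\Sigma$ gives $\Psi'_t=\Psi_{\varepsilon t}$.

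Finally, (11) equates two chords, and so identifies their ordered endpoints. It gives $f'=f$ if $\varepsilon=1$, and $f'=f\circ\Psi_{-\tau}$ if $\varepsilon=-1$. These identities hold on the dense set $X\setminus\Sigma$, and hence everywhere. ∎

### 6.7. Proof of Theorem 6

Let $x$ maximize $E_1$ on $X$. By invariance and (2), $x\in\Sigma$. Therefore
$$
\hat p_x-\hat p_{\Psi_{-\tau/R}x}=\frac1R\big(\delta_{f(x)}-\delta_{f(\Psi_{-\tau}x)}\big)=0 .
$$
The two states are distinct because $\Psi_\tau x\ne x$.

For the estimate, the error bound for Riemann sums gives $|\int\phi\,d(\hat p_x-p_x)|\le C\|\phi\|_{C^1}/R$, uniformly in $x$. Lemma 9 and the triangle inequality give $d_H\le\hat d_H+C/R$, and the result follows from (3). ∎

## 7. Examples

We consider the three classes of flows studied in [1], and one observable that is not typical.

### 7.1. Flows on the 2-torus

The integrable flows of [1] are conjugate to irrational linear flows, so all of our theorems apply for every $\tau$. Five moments of a typical scalar observable embed the torus, while four fail on an open set of observables. The inequality $d_H\ge c\,d^5$ holds on an open and dense set, and the exponent $5$ is optimal.

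The Oxtoby flow has one equilibrium and no closed orbits. Theorem 1 again gives an embedding by five moments.

### 7.2. Lorenz attractor

At the classical parameters, the Lorenz attractor is singular hyperbolic [18], so it has countably many closed orbits. Its upper box dimension is bounded by the Lyapunov dimension of the global attractor, which is less than $5/2$ [19, 20]. Theorem 1 therefore applies for all but countably many $\tau$. Five moments of a typical scalar observable embed the whole attractor, including the equilibrium. Three moments determine almost every state with respect to the physical measure.

### 7.3. An exceptional observable

Consider rotation of the circle at unit speed, with $f(\vartheta)=\cos\vartheta$ and $0<\tau<2\pi$. Two suitably spaced delay coordinates embed the circle. However, the windows centered at $\vartheta$ and $-\vartheta$ have the same distribution. An observable that is adequate for delay coordinates can thus fail for $p$. By Theorem 2, an arbitrarily small perturbation of $f$ makes three moments sufficient.

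## 8. Conclusion

Under the hypotheses above, a typical scalar observable determines the state through as many window moments as Takens' theorem requires delays. This extends the framework of [1] to partial observations and makes the forecasting of moments well posed.

Discarding the time order does have two costs. The set of moment vectors does not record the direction of time. In addition, the inverse map is only Hölder continuous, with a best general exponent of order $D^{-2}$. A linear weight on the window removes the second cost.

Two questions remain open. One is the exact exponent for $D\ge3$. The other is the stability of the reconstruction near an equilibrium, where the window distribution collapses to a point mass.
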